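\documentclass[reqno,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Approximate stable manifolds of HJB equations]{A barrier proof of stability and near optimality for approximate stable manifolds of Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an infinite-horizon control-affine problem whose Hamilton-Jacobi-Bellman (HJB) equation has a $C^2$ stabilizing solution, with hyperbolic Hamiltonian matrix, on a domain where the optimal trajectories remain and tend to the origin. A theorem of G.~Chen concerns approximations of the stable manifold that are uniformly accurate and close to the Riccati solution near the origin. It states that, for initial states in a compact set, the resulting trajectories stay close to the optimal ones, decay exponentially and have nearly optimal cost. We give a short proof with one explicit barrier, which traps the exact and the approximate trajectories in the same shrinking tube for all time. The proof uses no variation of constants, no integral inequality and no continuous dependence on initial data.
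\end{abstract}
\maketitle

\section{Introduction}

The optimal feedback of an infinite-horizon problem is determined by the gradient $p=\nabla V$ of the stabilizing solution of a stationary Hamilton-Jacobi-Bellman (HJB) equation. The graph of $p$ is a piece of the stable manifold of the characteristic Hamiltonian system (cf.\ \cite{vdS,SvdS}). In practice only an approximation $p^{NN}$ is available, for example a neural network (NN), and a small error does not by itself guarantee a stable closed loop. See e.g.\ \cite{NGK}.

In \cite[Theorem 3.2]{Chen}, Chen gave two conditions on $p^{NN}$ under which the approximate trajectory follows the optimal one for all time, decays exponentially and has nearly optimal cost. That proof begins with a local decay theorem. Continuous dependence on initial data then gives a common time at which the exact trajectories have entered a small ball. The approximate trajectory is estimated separately before and after this time. Each stage has its own variation of constants formula, Gronwall estimate and continuation argument, and a further estimate treats the cost.

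Several later works address related questions. For discounted $H_\infty$ problems, \cite[Proposition 5.1]{CWZ} refers back to the same argument, and \cite{CZ} studies stability and optimality when the model is learned from data. In \cite[Theorem 2]{Liu}, convergence and a cost bound are derived from a bound on the HJB residual, with the approximate value function as a Lyapunov function. This requires a positive definite state cost and an approximation that is a gradient, neither of which is assumed in \cite{Chen}. The classical perturbation theorems in \cite[Sections 9.1 and 9.4]{Khalil} start from a Lyapunov function with quadratic bounds. To apply them far from the origin one needs either a converse Lyapunov construction or again a separate finite-time stage.

Our purpose is to prove Chen's theorem in full (Theorem \ref{t:main} below) with a single estimate on the approximate trajectory. Around an exact trajectory we place a tube of radius
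\[
\rho(t)=s\exp\left(-\alpha t-Me^{-t}\right).
\]
The term $Me^{-t}$ lets the tube widen while nearby trajectories may separate, and the term $\alpha t$ makes it shrink afterwards. A one-line computation shows that no exact or approximate trajectory can reach its wall from inside. This has three consequences. Firstly, global existence, closeness and exponential decay are read off from the shape of the tube. Secondly, the tube has an open mouth, so finitely many tubes serve all initial states in a compact set. Thirdly, $\rho$ is integrable, which bounds the excess cost. The distance between the two trajectories comes out as $\varepsilon e^{-\alpha t}$, in place of the $\varepsilon$ stated in \cite{Chen}.

The tools are classical. Testing invariance on the boundary goes back to Nagumo \cite{Nagumo}. One-sided bounds on the Jacobian along a solution underlie the error estimates of Dahlquist and Lozinskii; see \cite[Section I.10]{HNW}, and \cite{Banasiak} for estimates uniform in time. Invariant tubes around trajectories, and coverings of initial states by them, are used in motion planning under the name of funnels (\cite{BRK,TMTR,TMT}). The cost is handled by the usual completion of squares, as in \cite{CWZ,Liu}. Our contribution is the choice of a tube for which Chen's two conditions give the boundary inequality on the whole half-line.

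Section \ref{s:stable} fixes the setting. Section \ref{s:errors} chooses the local constants and states the theorem, and Section \ref{s:conclusion} concludes. Appendix \ref{a:proof} contains the proof.

\section{The HJB equation and its stable manifold}\label{s:stable}

We work in the setting of \cite{Chen}. Let $\Omega\subset\mathbb R^n$ be a bounded domain containing $0$, and consider
\[
\dot x=f(x)+g(x)u\quad\text{in }\Omega,\qquad
J(x,u)=\int_0^{\infty}\Big(q(x)+\frac12u^TWu\Big)\,dt,
\]
where $q\ge0$ and $W$ is a symmetric positive definite $m\times m$ matrix. With $R=gW^{-1}g^T$ and $p=\nabla V$, the HJB equation reads
\begin{equation}\label{e:HJB}
p^Tf-\frac12p^TRp+q=0.
\end{equation}
The feedback $u=-W^{-1}g^Tp$ gives the exact closed-loop system
\begin{equation}\label{e:exact}
\dot x=F(x):=f(x)-R(x)p(x).
\end{equation}
A solution $V$ of \eqref{e:HJB} is called \emph{stabilizing} if $p(0)=0$ and the origin is asymptotically stable for \eqref{e:exact}. The standing assumptions are the following.
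\begin{enumerate}
\item[$(C_1)$] The maps $f,g,q$ are smooth in $\Omega$. Near $0$, $f(x)=Ax+O(|x|^2)$ and $q(x)=\frac12x^TQx+O(|x|^3)$ with $Q$ symmetric.
\item[$(C_2)$] The matrix ${\rm Ham}=\left(\begin{smallmatrix}A&-R(0)\\-Q&-A^T\end{smallmatrix}\right)$ has no eigenvalue on the imaginary axis, and its stable subspace $E_-$ is complementary to $\{0\}\times\mathbb R^n$.
\item[$(C_3)$] The function $V\in C^2(\Omega)$ is a stabilizing solution, and every solution of \eqref{e:exact} remains in $\Omega$ and tends to $0$ as $t\to+\infty$.
\end{enumerate}

\begin{remark}
Condition $(C_3)$ spells out the assumption that the graph of $p$ represents the stable manifold over $\Omega$, which is made in \cite[Remark 2.1]{Chen} and used in \cite[Corollary 3.1]{Chen}. No rate or uniformity of convergence is assumed. We use the second half of $(C_3)$ only for initial states in the compact set $\Psi$ of Theorem \ref{t:main}. For those states it is necessary for the conclusion of Chen's theorem.
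\end{remark}

Put $P=Dp(0)$ and $B=DF(0)=A-R(0)P$. It is standard (\cite{vdS}) that $B$ is Hurwitz and that $P$ is the stabilizing solution of the Riccati equation
\begin{equation}\label{e:riccati}
PA+A^TP-PR(0)P+Q=0.
\end{equation}
Indeed, \eqref{e:riccati} is the quadratic part of \eqref{e:HJB}, and it says that ${\rm Ham}\binom{I}{P}=\binom{I}{P}B$. So $B$ has no eigenvalue on the imaginary axis, by $(C_2)$. It has none with positive real part, since that would make the origin unstable (\cite[Theorem 4.7]{Khalil}). Thus $B$ is Hurwitz and the graph of $P$ is $E_-$, which determines $P$.

\section{Asymptotic analysis of the approximate closed loop}\label{s:errors}

Let $p^{NN}:\Omega\to\mathbb R^n$ be any continuous map; the network parameters play no role and are omitted. The feedback $u^{NN}=-W^{-1}g^Tp^{NN}$ gives the approximate closed-loop system
\begin{equation}\label{e:approx}
\dot x=F(x)+h(x),\qquad h:=R\,(p-p^{NN}).
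\end{equation}
We write $x(t)$ for the solution of \eqref{e:exact} with $x(0)=x_0$, and $x^{NN}(t)$ for any maximal forward solution of \eqref{e:approx} with the same initial state. Recall that for a continuous vector field on $\Omega$ maximal solutions exist, and that one which stays in a compact subset of $\Omega$ is defined for all $t\ge0$ (\cite[Chapter II, Theorems 2.1 and 3.1]{Hartman}).

Besides the Euclidean norm $|\cdot|$, we use the usual Lyapunov inner product of $B$,
\[
\langle z,w\rangle=c\int_0^\infty (e^{Bt}z)^Te^{Bt}w\,dt,\qquad \|z\|=\langle z,z\rangle^{1/2},
\]
with $c$ so large that $|z|\le\|z\|$.

\begin{prop}\label{p:local}
Assume $(C_1)$-$(C_3)$. There exist $\alpha,\eta>0$, depending only on $A,R(0),P$, and a ball $\{\|y\|\le r\}\subset\Omega$ with $r>0$, on which, for all $z\in\mathbb R^n$,
\begin{gather}
\langle DF(y)z,z\rangle\le-2\alpha\|z\|^2,\label{e:local-F}\\
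|p^{NN}(y)-Py|\le\eta|y|\quad\Longrightarrow\quad\|h(y)\|\le\frac{\alpha}{3}\|y\|.\label{e:local-h}
\end{gather}
\end{prop}

\begin{proof}
Since $2\langle Bz,z\rangle=-c|z|^2$, there is $\alpha>0$ with $\langle Bz,z\rangle\le-3\alpha\|z\|^2$. Take $\kappa>0$ with $\|R(0)z\|\le\frac\kappa2|z|$, and put $\eta=\alpha/(6\kappa)$. The maps $DF$ and $R$ are continuous, $p(0)=0$ and $Dp(0)=P$. So on a small ball we have \eqref{e:local-F}, $\|R(y)z\|\le\kappa|z|$ and $|p(y)-Py|\le\eta|y|$. The premise of \eqref{e:local-h} then gives $\|h(y)\|\le2\kappa\eta|y|\le\frac\alpha3\|y\|$.
\end{proof}

The main result is the following. It is proved in Appendix \ref{a:proof}.

\begin{theorem}\label{t:main}
Assume $(C_1)$-$(C_3)$, and let $\alpha,\eta$ be as in Proposition \ref{p:local}. Let $\Psi\subset\Omega$ be compact and let $0<\varepsilon<\gamma_0$. There exist $\delta\in(0,1)$ and $C_0>0$ with the following property. Suppose that $p^{NN}$ is continuous and
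\begin{enumerate}
\item[(a)] $|p^{NN}(y)-p(y)|<\delta$ for all $y\in\Omega$;
\item[(b)] $|p^{NN}(y)-Py|\le\eta|y|$ for all $y\in\Omega$ with $|y|<\gamma_0$.
\end{enumerate}
Then for every $x_0\in\Psi$ the solution $x^{NN}(t)$ exists in $\Omega$ for all $t\ge0$, and
\begin{gather}
|x^{NN}(t)-x(t)|<\varepsilon e^{-\alpha t},\qquad
\max\{|x(t)|,|x^{NN}(t)|\}\le C_0e^{-\alpha t},\label{e:traj}\\
0\le J(x^{NN},u^{NN})-J(x,u)\le\delta\varepsilon/4.\label{e:cost}
\end{gather}
\end{theorem}

In particular, \cite[Theorem 3.2]{Chen} holds, and the constant in its bound $|J(x^{NN},u^{NN})-J(x,u)|<C\varepsilon$ can be taken to be $C=1$.

\begin{remark}
Conditions (a) and (b) together force $|p(y)-Py|<\delta+\eta|y|$ for $|y|<\gamma_0$. If $p$ is not linear on that ball, they could be made contradictory by choosing both $\eta$ and $\delta$ small after $\gamma_0$. For this reason we fix $\eta$ before $\gamma_0$, $\varepsilon$ and $\Psi$. When $\gamma_0$ is small, we have $|p(y)-Py|\le\frac\eta2|y|$ for $|y|<\gamma_0$. Then (a) and (b) hold whenever $|p^{NN}(y)-p(y)|\le\mu|y|$ on $\Omega$ with $\mu$ small enough.
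\end{remark}

\section{Conclusion}\label{s:conclusion}

Under $(C_1)$-$(C_3)$, the accuracy conditions (a) and (b) imply that the error in the vector field is smaller than $\alpha\rho(t)$ on a tube of radius $\rho(t)$ around an optimal trajectory. This one bound makes the tube invariant. Closeness, exponential decay and near optimality on compact sets of initial states all follow from that invariance.

\appendix

\section{Proof of Theorem \ref{t:main}}\label{a:proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We use the mean value theorem in the following form: if the segment from $y$ to $y+z$ lies in $\Omega$, then
\begin{equation}\label{e:mvt}
\langle F(y+z)-F(y),z\rangle=\langle DF(w)z,z\rangle\quad\text{for some $w$ on this segment}.
\end{equation}

1. \emph{The tube.} Fix $a\in\Psi$, and let $\xi$ solve \eqref{e:exact} with $\xi(0)=a$. Since $\xi(t)\to0$, the set $\xi([0,\infty))\cup\{0\}$ is a compact subset of $\Omega$. Choose $0<s<\frac12\min\{r,\varepsilon\}$ so that its closed $s$-neighborhood $K$, in the norm $\|\cdot\|$, lies in $\Omega$. There is $M>0$ such that
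\begin{equation}\label{e:M}
\langle DF(y)z,z\rangle\le(Me^{-t}-2\alpha)\|z\|^2\quad\text{whenever }t\ge0,\ \|y-\xi(t)\|\le s.
\end{equation}
Indeed, for large $t$ this follows from \eqref{e:local-F}. On the remaining bounded interval it holds for large $M$, because $DF$ is bounded on $K$. Define
\[
\rho(t)=s\exp(-\alpha t-Me^{-t}),
\]
so that $\dot\rho=(Me^{-t}-\alpha)\rho$ and $se^{-M-\alpha t}\le\rho(t)\le se^{-\alpha t}$.

\medskip
2. \emph{The choice of $\delta$.} We claim that there is $\delta_a\in(0,1)$ such that (b), together with (a) for some $\delta\le\delta_a$, implies
\begin{equation}\label{e:h}
\|h(y)\|<\alpha\rho(t)\quad\text{whenever }t\ge0,\ \|y-\xi(t)\|\le\rho(t).
\end{equation}
By \eqref{e:local-F}, \eqref{e:mvt} and $F(0)=0$, we have $\frac{d}{dt}\|\xi\|^2\le-4\alpha\|\xi\|^2$ for large $t$. Hence $e^{2\alpha t}\|\xi(t)\|$ is bounded, and there is $T$ with $\|\xi(t)\|\le\rho(t)$ for $t\ge T$. For such $t$, the points in \eqref{e:h} satisfy $\|y\|\le2\rho(t)<\min\{r,\gamma_0\}$, so (b) and \eqref{e:local-h} give $\|h(y)\|\le\frac23\alpha\rho(t)$. For $t\le T$ we have $\rho(t)\ge se^{-M-\alpha T}$, and $R$ is bounded on $K$. So (a) gives \eqref{e:h} once $\delta_a$ is small, independently of $p^{NN}$.

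\medskip
3. \emph{No trajectory reaches the wall.} Assume \eqref{e:h}. Let $y(t)$ be a maximal solution of \eqref{e:approx} with $\|y(0)-a\|<\rho(0)$, and put $z=y-\xi$. Suppose that $\|z\|=\rho$ at some time. At the first such time the derivative of $\|z\|^2-\rho^2$ is nonnegative, so \eqref{e:mvt}-\eqref{e:h} yield
\begin{align*}
\rho\dot\rho\le\langle\dot z,z\rangle
&=\langle F(y)-F(\xi),z\rangle+\langle h(y),z\rangle\\
&<(Me^{-t}-2\alpha)\rho^2+\alpha\rho^2=\rho\dot\rho,
\end{align*}
which is impossible. Thus $y$ stays in the compact set $K$, exists for all $t\ge0$, and satisfies
\begin{equation}\label{e:trapped}
\|y(t)-\xi(t)\|<\rho(t)\quad\text{for all }t\ge0.
\end{equation}
The same holds for solutions of \eqref{e:exact}, since $h=0$ also satisfies \eqref{e:h}.

\medskip
4. \emph{Closeness and decay.} The mouths $\{y:\|y-a\|<\rho(0)\}$ of the tubes, $a\in\Psi$, form an open cover of $\Psi$ that does not depend on $p^{NN}$. Take a finite subcover, and let $\delta$ be the least of the corresponding $\delta_a$. For $x_0\in\Psi$, both $x$ and $x^{NN}$ satisfy \eqref{e:trapped} for the same one of these tubes. Therefore
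\[
|x^{NN}(t)-x(t)|<2\rho(t)<\varepsilon e^{-\alpha t}.
\]
Moreover, $|x(t)|$ and $|x^{NN}(t)|$ are at most $\|\xi(t)\|+\rho(t)\le C_0e^{-\alpha t}$, with one constant $C_0$ for the finitely many tubes. This proves \eqref{e:traj}.

\medskip
5. \emph{The cost.} Along $x^{NN}$, equation \eqref{e:HJB} gives
\begin{align*}
\frac{dV}{dt}+q+\frac12(u^{NN})^TWu^{NN}
&=\frac12p^TRp-p^TRp^{NN}+\frac12(p^{NN})^TRp^{NN}\\
&=\frac12(p-p^{NN})^TR\,(p-p^{NN})=\frac12(p-p^{NN})^Th.
\end{align*}
This quantity is nonnegative because $R\ge0$. By (a), \eqref{e:h} and \eqref{e:trapped}, it is at most $\frac12\delta\alpha se^{-\alpha t}$. Integrating over $[0,\infty)$ and using $x^{NN}(t)\to0$, we obtain
\[
0\le J(x^{NN},u^{NN})-\big(V(x_0)-V(0)\big)\le\delta s/2\le\delta\varepsilon/4.
\]
The same identity with $p$ in place of $p^{NN}$ gives $J(x,u)=V(x_0)-V(0)$, and \eqref{e:cost} follows.
\end{proof}

\end{document}
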